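# Exact thresholds for mitigation of readout cross-talk by classical post-processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the clusters and neighbours (CN) model, readout errors on a group of qubits depend on the pre-measurement state of other qubits. The model can be calibrated on large devices, but the mitigation procedure proposed for it is biased. Here we determine when this noise can be removed exactly. Let $A$ be a random set of clusters, each included independently with probability equal to its error rate. All CN noise matrices on a given cross-talk graph are invertible if and only if, in every induced subgraph, $A$ is more likely to have an even than an odd number of connected components. The worst-case norm of the inverse is the reciprocal of this bias in the whole graph. For graphs of degree $K$ we obtain a sharp error threshold, equal to 14.6%, 8.3% and 5.7% for $K=2,3,4$. Below it, a randomized algorithm estimates local observables without bias, at a cost independent of the number of qubits. Above it, two states with different single-qubit expectation values can have identical noisy statistics.

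## I. INTRODUCTION

Readout errors are commonly mitigated by applying the inverse of a calibrated noise matrix to the measured statistics. On large devices this requires a structured noise model. The CN model, introduced in [1], describes cross-talk with a number of parameters linear in the number $N$ of qubits. Tuziemski et al. [2] reconstructed it on devices with up to 127 qubits using Diagonal Detector Overlapping Tomography (DDOT).

Inverting the model is harder than learning it. To correct a cluster one needs the true state of its neighbours, whose correction requires their own neighbours, and so on. Refs. [1,2] therefore average the local noise matrix over the neighbours and invert the average. This leaves a bias that does not decrease with the number of shots.

Other post-processing methods do not settle the problem. Bravyi et al. [3] give unbiased estimators for product noise and for noise generated by a continuous-time Markov process. The latter is invertible by construction, and its stated overhead is exponential in the total error rate. The Neumann series of [4] requires the whole register to be read correctly with probability above $1/2$, which limits error rates to $O(1/N)$. Aasen et al. [5] assume that correlations are confined to small disjoint groups. Guo and Yang [6] approximate the inverse by a tensor network. Randomized bit flips before the measurement [7] do remove the dependence on the neighbours, but they change the experiment and cannot be applied to data already taken.

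In this work we ask when the noisy statistics of a CN detector determine the ideal ones, and what it costs to recover them. We give the exact worst-case answer for every cross-talk graph, a sharp threshold for bounded degree, and an efficient algorithm that works up to that threshold. To our knowledge, it was not known that any constant error rate guarantees invertibility.

Our criterion is an analogue of Shearer's form of the Lovász local lemma [8], and our inductions are matrix versions of those of Shearer and Dobrushin (see [9]). The link is that the CN noise matrix has the form of a Cartier–Foata Möbius polynomial in partially commuting variables [10]. The algorithm combines quasi-probability sampling [3,11] with a recursion of the kind used in perfect simulation [12]. The extremal model uses the idea of bounded time-stamps [13].

### 1. Basic definitions

Measuring a state ideally gives a string $y\in\{0,1\}^N$ with distribution $\mathbf p$, and every distribution arises from some state. A detector with classical noise returns $x$ with distribution $\Lambda\mathbf p$, where $\Lambda$ is left stochastic.

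An observable is a function $f(y)$ with $|f|\le1$. It is *identifiable* if $f=\Lambda^Tg$ for some $g$, in which case $g(x)$ is an unbiased estimator of $\langle f\rangle_{\mathbf p}$. Otherwise some vector in $\ker\Lambda$ is not orthogonal to $f$. Its entries sum to zero, so its normalized positive and negative parts are two distributions with equal noisy statistics and different means of $f$.

We write $\|M\|$ for the largest $\ell_1$ norm of a column of $M$. Following [3], the *overhead* is $\Gamma=\|\Lambda^{-1}\|$. Any observable can be estimated to accuracy $\alpha$ from $O(\Gamma^2/\alpha^2)$ shots.

### 2. Correlated readout noise model

The qubits are partitioned into clusters, which are the vertices of a graph $G$ with vertex set $\mathcal V$. A CN model on $G$ has the form

$$
\Lambda_{x|y}=\prod_{\chi\in\mathcal V}\lambda_\chi(x_\chi|y), \tag{1}
$$

where the distribution $\lambda_\chi(\cdot|y)$ depends only on the bits of $y$ in $\chi$ and in adjacent clusters. Given error rates $\epsilon_\chi\in[0,1)$, let $\mathrm{CN}(G,\boldsymbol\epsilon)$ be the class of such models with

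$$
\lambda_\chi(y_\chi|y)\ge1-\epsilon_\chi\quad\text{for all }\chi,y .
$$

Clusters may have any finite size. We put $\tau_\chi=\epsilon_\chi/(1-\epsilon_\chi)$, and drop the index when all rates are equal.

## II. RESULTS

### A. Exact criterion for invertibility

For $A\subseteq\mathcal V$, let $c(A)$ be the number of connected components of the subgraph induced on $A$, with $c(\emptyset)=0$. Let $A$ contain each $\chi$ independently with probability $\epsilon_\chi$, and define

$$
q_V=\mathbb E\,(-1)^{c(A\cap V)},\qquad V\subseteq\mathcal V. \tag{2}
$$

For equal rates this is, up to normalization, a value of the subgraph component polynomial [14].

**Theorem 1.** *Every model in $\mathrm{CN}(G,\boldsymbol\epsilon)$ is invertible if and only if $q_V>0$ for all $V\subseteq\mathcal V$. In that case*

$$
\max_{\Lambda\in\mathrm{CN}(G,\boldsymbol\epsilon)}\|\Lambda^{-1}\|=\frac1{q_{\mathcal V}}, \tag{3}
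$$

*and every observable supported on a set $S$ of clusters has an unbiased estimator bounded by $q_{\mathcal V\setminus S}/q_{\mathcal V}$.*

*If $G$ is a forest, two-qubit clusters suffice both to attain (3) and to give a singular model when the condition fails.*

The proof is in Appendix A. The lower bound uses a detector whose errors keep count, modulo two, of their own connected components.

### B. Sharp threshold for unbiased mitigation

For $K\ge2$ put $d=K-1$ and

$$
\tau_K^*=\max_{0\le s<1}\ s\left(\frac{1-s}{1+s}\right)^{d},\qquad \epsilon_K^*=\frac{\tau_K^*}{1+\tau_K^*}. \tag{4}
$$

The function being maximized increases exactly while $2ds<1-s^2$. Its maximum is therefore at $s^*=\sqrt{d^2+1}-d\le\sqrt2-1$.

For $0<\epsilon<\epsilon_K^*$, let $\sigma\in(0,s^*)$ be the point at which this function equals $\tau$. Define

$$
\omega=\frac{1+\sigma}{1-\sigma},\quad \bar\sigma=\sigma\omega,\quad \mu=\frac{2d\sigma}{1-\sigma^2},\quad w=\frac{1+\tau}{1-\bar\sigma},\quad b=\frac{\bar\sigma}{1-\bar\sigma}\cdot\frac{1+\mu}{1-\mu}. \tag{5}
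$$

Then $\tau\omega^d=\sigma$, $\bar\sigma<1$ and $\mu<1$. These constants depend only on $K$ and $\epsilon$.

**Theorem 2.**

*(a) Let $0<\epsilon<\epsilon_K^*$, let $G$ have maximum degree at most $K$, and let $\Lambda\in\mathrm{CN}(G,\epsilon)$. For an observable $f$ on $k$ clusters, Algorithm 1 turns one noisy shot into a number $\hat f$ such that, for every state,*

$$
\mathbb E\hat f=\langle f\rangle_{\mathbf p},\qquad|\hat f|\le w^k .
$$

*It evaluates $f$ once and makes on average at most $kb$ calls to a routine costing $O(K)$ elementary operations.*

*(b) Let $\epsilon>\epsilon_K^*$. There is a model with error rate $\epsilon$ and three-qubit clusters, on a tree of maximum degree at most $K$, in which a single-qubit observable $Z$ is not identifiable.*

Elementary operations are reading or writing a cluster and drawing from a local distribution.

The algorithm usually leaves a cluster as it was read. Occasionally it applies one more simulated error and changes the sign of the estimate. Since that error depends on the true state of the neighbours, the algorithm first corrects them recursively, then draws the error, and finally puts their noise back. The recursion is subcritical throughout the range $\epsilon<\epsilon_K^*$. Details are in Appendix B, and part (b) is proved in Appendix C.

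### C. Long-range cross-talk and calibrated models

The correlations measured in [2] are not limited to nearby qubits. We say that a model has *order $d$* and error rate $\epsilon$ if

$$
\lambda_\chi(\cdot|y)=\sum_T\pi_\chi(T)\,\lambda_{\chi,T}(\cdot|y_\chi,y_T). \tag{6}
$$

Here $\pi_\chi$ is a probability distribution on sets $T$ of at most $d$ other clusters, and each $\lambda_{\chi,T}$ has error probability at most $\epsilon$. The cross-talk graph may be complete.

**Corollary 1.** *Theorem 2(a) holds for all models of order $K-1$, with no bound on the degree.*

The estimator also tolerates calibration errors.

**Corollary 2.** *In Theorem 2(a), suppose the algorithm uses another model in $\mathrm{CN}(G,\epsilon)$ whose local distributions are within total variation distance $\Delta$ of the true ones. Then its bias is at most $2kbw^k\Delta/\epsilon$.*

*Consequently, if $G$ is known and $K$, $\epsilon$, $k$ and the cluster sizes are fixed, then $O(\alpha^{-2}\log(N/\delta))$ DDOT circuits and as many shots suffice to estimate all $Z$-strings of weight at most $k$ within $\alpha$, with probability $1-\delta$.*

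### D. Single-qubit clusters

When every cluster is one qubit, the threshold for invertibility is higher.

**Theorem 3.** *Consider models with single-qubit clusters on graphs of maximum degree at most $K$. All of them are invertible if $\epsilon<2\epsilon_K^*(1-\epsilon_K^*)$. For every $\epsilon>2\epsilon_K^*(1-\epsilon_K^*)$, some are singular.*

The proof is in Appendix D. A constant factor above this threshold, complete knowledge of the detector can be useless in the worst case over states.

**Proposition 1.** *Let $K\ge5$ and $\tan(\pi/K)\le\tau<1$. There is a model on $K+1$ single-qubit clusters with error rate $\epsilon$, and two states with equal noisy statistics, for which $\langle Z_0\rangle=\tau$ and $\langle Z_0\rangle=-\tau$. On the other hand, the estimator $(-1)^{x_0}/(1-\epsilon)$ has bias at most $\tau$ in every model with this error rate.*

## III. EXAMPLES

For a graph without edges, $q_{\mathcal V}=\prod_\chi(1-2\epsilon_\chi)$, and (3) recovers the worst-case overhead of product noise [3]. For the complete graph, $q_{\mathcal V}=2\prod_\chi(1-\epsilon_\chi)-1$. There the requirement of [4] is exactly the condition of Theorem 1.

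The thresholds for bounded degree, rounded, are as follows.

| $K$ | 2 | 3 | 4 | 6 | large $K$ |
|---|---|---|---|---|---|
| Mitigation, any clusters (Theorem 2) | 14.64% | 8.27% | 5.73% | 3.54% | $\sim1/(2\mathrm eK)$ |
| Invertibility, single qubits (Theorem 3) | 25% | 15.17% | 10.8% | 6.82% | $\sim1/(\mathrm eK)$ |

Well below threshold, cross-talk adds little cost. For $K=3$ and $\epsilon=3\%$, Eq. (5) gives $w\approx1.072$ and $b\approx0.053$. Independent symmetric errors of the same rate already require $1/(1-2\epsilon)\approx1.064$ per qubit.

Finally, suppose that qubit $i$ flips with probability $\sum_j\eta_{ij}(y_i,y_j)$, where $\eta_{ij}\ge0$. Taking $\pi_i(\{j\})\propto\max\eta_{ij}$ shows that this model has order one. Corollary 1 gives unbiased mitigation whenever $\max_i\sum_j\max\eta_{ij}<\epsilon_2^*=(2-\sqrt2)/4$, however many qubits contribute to each sum.

## IV. DISCUSSION

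The bias caused by averaging over neighbours can be removed at error rates of a few percent, using the local noise matrices that DDOT already provides. For general CN models of bounded degree, the same threshold governs identifiability, sample complexity and running time.

Our results assume classical noise of the form (1), and we have not tested the algorithm on hardware. The negative results concern the worst model in a class, so a particular device may be invertible above threshold. They also do not restrict protocols that modify the circuit, such as [7].

For single-qubit clusters with $\epsilon_K^*<\epsilon<2\epsilon_K^*(1-\epsilon_K^*)$, we prove invertibility but no bound on the sample complexity that is independent of $N$. Whether such a bound holds throughout this interval remains open.

## V. METHODS

### 1. Expansion in faults

The bound on the error rate allows us to write

$$
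\lambda_\chi(a|y)=(1-\epsilon_\chi)\,\mathbb 1[a=y_\chi]+\epsilon_\chi\,\kappa_\chi(a|y),
$$

where $\kappa_\chi$ is a probability distribution with the same locality. Thus each cluster *faults* independently with probability $\epsilon_\chi$, and a faulty cluster draws its output from $\kappa_\chi$. Simultaneous faults on $A$ are described by the stochastic matrix

$$
(F_A)_{x|y}=\prod_{\chi\in A}\kappa_\chi(x_\chi|y)\prod_{\chi\notin A}\mathbb 1[x_\chi=y_\chi].
$$

Put $\Lambda_V=\mathbb E F_{A\cap V}$, so that $\Lambda=\Lambda_{\mathcal V}$. Dividing $\Lambda_V$ and $q_V$ by $\prod_{\chi\in V}(1-\epsilon_\chi)$ gives, respectively,

$$
L_V=\sum_{A\subseteq V}\tau^AF_A,\qquad P_V=\sum_{A\subseteq V}\tau^A(-1)^{c(A)},\qquad\text{where }\tau^A=\prod_{\chi\in A}\tau_\chi. \tag{7}
$$

If $f$ is supported on $S$, faults outside $S$ do not change its value, so $f^T\Lambda_{\mathcal V\setminus S}=f^T$. For invertible $\Lambda$, the unbiased estimator is therefore

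$$
g^T=f^T\Lambda_{\mathcal V\setminus S}\Lambda^{-1}=\prod_{\chi\in S}(1+\tau_\chi)\ f^TL_{\mathcal V\setminus S}L_{\mathcal V}^{-1}. \tag{8}
$$

### 2. Proof of Proposition 1

We first define the noise on qubits $1,\dots,K$. If the Hamming weight $|y|$ is even, there are no errors. If it is odd, fix $m=\lceil K/2\rceil$ qubits having the same value in $y$. Flip each independently with probability $\eta$, where $\eta/(1-\eta)=\tan(\pi/2m)\le\tau$. For odd $|y|$,

$$
\mathbb E\big[\mathrm i^{|x|}\,\big|\,y\big]=\mathrm i^{|y|}(1-\eta\pm\mathrm i\eta)^m .
$$

This is real, because the last factor has argument $\pm\pi/2$. The expectation is also real for even $|y|$. Hence $\operatorname{Im}\mathrm i^{|x|}$ is a nonzero left null vector. The noise matrix is singular, so there are distributions $\mathbf p_\pm$ with disjoint supports and equal noisy statistics.

Now add qubit $0$. When the other bits lie in the support of $\mathbf p_+$, it suffers only the error $0\to1$. Otherwise it suffers only $1\to0$. In both cases the error probability is $\epsilon$.

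Extend $\mathbf p_+$ by an independent bit equal to $0$ with probability $1/(2-2\epsilon)$. Extend $\mathbf p_-$ by an independent bit equal to $1$ with that probability. In both cases $x_0$ is uniform and independent of the other outcomes, while $\langle Z_0\rangle=\pm\tau$.

For the last claim, if qubit $0$ flips with probability $\eta\in[0,\epsilon]$ given $y$, then the conditional bias is $|\epsilon-2\eta|/(1-\epsilon)\le\tau$. ∎

## Appendix A: Details of the exact criterion

### 1. Upper bound

Assume that all $P_V$ are positive. We show by induction on $|V|$ that $L_V$ is invertible and

$$
\|L_UL_V^{-1}\|\le P_U/P_V\quad\text{for all }U\subseteq V. \tag{A1}
$$

The cases $V=\emptyset$ and $U=V$ of the inequality are trivial. Otherwise choose $\chi\in V\setminus U$ and put $V'=V\setminus\{\chi\}$.

If $A$ and $B$ are disjoint and no edge joins them, faults in one set do not alter the bits read by the other. Hence $F_{A\cup B}=F_AF_B$. Sort the sets $A\ni\chi$ in (7) by their component $\gamma$ containing $\chi$. Writing $\bar\gamma$ for $\gamma$ together with its neighbours, we get

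$$
L_V=L_{V'}+\sum_\gamma\tau^\gamma F_\gamma L_{V\setminus\bar\gamma},\qquad P_V=P_{V'}-\sum_\gamma\tau^\gamma P_{V\setminus\bar\gamma}.
$$

The sums run over connected $\gamma\subseteq V$ containing $\chi$. Thus $L_V=(I+E)L_{V'}$, where the induction hypothesis and $\|F_\gamma\|=1$ give

$$
\|E\|\le\sum_\gamma\tau^\gamma\|L_{V\setminus\bar\gamma}L_{V'}^{-1}\|\le1-\frac{P_V}{P_{V'}}<1 .
$$

So $L_V$ is invertible and $\|L_{V'}L_V^{-1}\|=\|(I+E)^{-1}\|\le P_{V'}/P_V$. Combining this with the bound on $L_UL_{V'}^{-1}$ proves (A1).

Taking $U=\emptyset$ gives $\|\Lambda^{-1}\|\le1/q_{\mathcal V}$. Taking $U=\mathcal V\setminus S$ and using (8) gives the bound on local estimators.

### 2. Detectors that count components

A *counting model* on $G$ consists of deterministic local fault rules, so that each $F_A$ is a map on strings, and a function $Q$ with

$$
Q(F_Ay)=Q(y)+c(A)\pmod2\quad\text{for all }y,A. \tag{A2}
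$$

For $u\in\{0,1\}^{\mathcal V}$, let $\beta(u)=\sum u_\chi u_\xi$, summed over the edges of $G$. We identify sets with their indicators, so $\beta(A)$ is the number of edges inside $A$. Expanding the products gives

$$
\beta(u\oplus A)=\beta(u)+\sum_{\chi\in A}\sum_{\xi\sim\chi}u_\xi+\beta(A)\pmod2. \tag{A3}
$$

**Forests.** Give each cluster two bits $(u_\chi,v_\chi)$. A fault adds $1$ to $u_\chi$ and adds $1+\sum_{\xi\sim\chi}u_\xi$ to $v_\chi$, modulo two. By (A3), the function $Q=\beta(u)+\sum_\chi v_\chi$ changes by $|A|+\beta(A)$. In a forest $c(A)=|A|-\beta(A)$, so (A2) holds.

**General graphs.** We need an auxiliary construction. An *automaton* on a path has a finite bit string at each node. In one step an arbitrary set of nodes *fires*. Each firing node replaces its string by a fixed function of the previous strings of itself and its neighbours.

**Lemma 1.** *For every $n\ge1$ there is an automaton on the path with $n$ nodes, and a binary function of its configuration, that changes value exactly at the steps in which all nodes fire.*

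*Proof.* For $n=1$ use one bit that flips on firing. Suppose the automaton for $n-1$ is given. Identify its nodes with the edges $e$ of the path with $n$ nodes, and denote its rules by $\phi_e$. We simulate it so that $e$ fires exactly when both of its endpoints fire.

For each incident edge $e=\{i,j\}$, node $i$ stores a name $a_{i,e}\in\{0,1\}^2$, a copy $a'_{i,e}\in\{0,1\}^2$, and a string $o_{i,e}$ from the alphabet of $e$. Call $i$ *current* on $e$ if $a'_{i,e}=a_{j,e}$.

The simulated state $s_e$ of $e=\{l,l+1\}$ is decoded from its endpoints:

- If an endpoint $i$ is current, then $s_e=o_{i,e}$. If both are, use the left one.
- If neither is current, then $s_e=\phi_e(o_{l,e^-},o_{l,e},o_{l+1,e^+})$. Here $e^\pm$ are the adjacent edges, omitted when absent.

When node $i$ fires, it makes the following assignments for each incident $e=\{i,j\}$, using values from before the step:

$$
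o_{i,e}\leftarrow s_e,\qquad a'_{i,e}\leftarrow a_{j,e},\qquad a_{i,e}\leftarrow\text{the first name not in }\{a_{i,e},a'_{j,e}\}.
$$

This rule reads only $i$ and its neighbours.

If neither endpoint of $e$ fires, $s_e$ is unchanged. If only $i$ fires, then afterwards $i$ is current and $j$ is not, so $s_e$ is again unchanged. If both fire, each copies a name that the other abandons, so neither is current. The new $s_e$ is then $\phi_e$ applied to the previous values of $s_{e^-},s_e,s_{e^+}$.

All edges fire exactly when all nodes do. The binary function for $n-1$, evaluated on $(s_e)_e$, therefore has the required property. ∎

By Möbius inversion, $c(A)=\sum_{B\subseteq A}c_B$, where $c_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}c(A)$. Suppose $B$ splits into nonempty parts $B_1,B_2$ with no edge between them. Then $c(A)=c(A\cap B_1)+c(A\cap B_2)$ for $A\subseteq B$, and the alternating sum vanishes. Thus only nonempty connected sets $B$ contribute.

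For each such $B$, choose a walk inside $B$ that visits all its vertices. Install a separate automaton from Lemma 1 along this walk, storing each node in the cluster visited at that position. Let a fault fire all nodes stored in the cluster. These rules are local on $G$.

The binary function $Q_B$ of this automaton changes exactly when $B\subseteq A$. Hence $Q=\sum_Bc_BQ_B$ satisfies (A2).

### 3. Completion of the proof of Theorem 1

Averaging (A2) over $A$ shows that $(-1)^Q$ is a left eigenvector of $\Lambda_V$ with eigenvalue $q_V$. When all $q_V$ are positive, this gives $\|\Lambda^{-1}\|\ge1/q_{\mathcal V}$ for the counting model and proves (3).

If some $q_V\le0$, use the rates $t\epsilon_\chi$ on $V$ and zero elsewhere. The eigenvalue is continuous in $t$, equals $1$ at $t=0$, and equals $q_V$ at $t=1$. It vanishes for some $t\in(0,1]$, which gives a singular model in $\mathrm{CN}(G,\boldsymbol\epsilon)$. ∎

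## Appendix B: Details of the mitigation algorithm

We prove Theorem 2(a) and Corollary 1 together. In both settings

$$
\kappa_\chi=\sum_T\pi_\chi(T)\,\kappa_{\chi,T}.
$$

In the bounded-degree setting, $\pi_\chi$ is concentrated on the set of neighbours of $\chi$. In both settings $|T|\le d+1$.

Call a pair $(\chi,V)$ with $\chi\in V$ *light* if $|T\cap V|\le d$ for every $T$ in the support of $\pi_\chi$. Given any pair and any such $T$, write

$$
T\cap V=\{\xi_1,\dots,\xi_m\},\qquad V_l=V\setminus\{\chi,\xi_1,\dots,\xi_{l-1}\}. \tag{B1}
$$

Every pair $(\xi_l,V_l)$ is light. For models of order $d$ all pairs are light. For bounded degree, $\chi$ is a neighbour of $\xi_l$ that is missing from $V_l$.

### 1. Adding one noisy cluster

**Lemma 2.** *Let $0<\tau<\tau_K^*$. Every $L_V$ is invertible. The matrix $E_{\chi,V}$ defined by $L_V=(I+E_{\chi,V})L_{V\setminus\{\chi\}}$ has norm at most $\sigma$ for light pairs and at most $\bar\sigma$ for all pairs. This also holds for signed kernels with $\sum_a|\kappa_{\chi,T}(a|y)|\le1$.*

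*Proof.* We use induction on $|V|$, starting from $L_\emptyset=I$. Let $O_a$ be the stochastic matrix that overwrites cluster $\chi$ with $a$. Let $D_{T,a}$ be diagonal with entries $\kappa_{\chi,T}(a|y)$. For $\chi\notin A$,

$$
F_{A\cup\{\chi\}}=\sum_T\pi_\chi(T)\sum_aO_aF_AD_{T,a}.
$$

Summing over $A\subseteq V_1=V\setminus\{\chi\}$ gives

$$
E_{\chi,V}=\tau\sum_T\pi_\chi(T)\sum_aO_a\,L_{V_1}D_{T,a}L_{V_1}^{-1}.
$$

For each $T$ we have $L_{V_1}=R_TL_{V_{m+1}}$, where

$$
R_T=(I+E_{\xi_1,V_1})\cdots(I+E_{\xi_m,V_m}).
$$

The matrix $L_{V_{m+1}}$ does not change the clusters in $T\cup\{\chi\}$, so it commutes with $D_{T,a}$. Therefore

$$
E_{\chi,V}=\tau\sum_T\pi_\chi(T)\sum_aO_aR_TD_{T,a}R_T^{-1}. \tag{B2}
$$

By induction, $\|R_T\|\le(1+\sigma)^m$ and $\|R_T^{-1}\|\le(1-\sigma)^{-m}$. Moreover $\sum_a\|D_{T,a}v\|_1\le\|v\|_1$ for every vector $v$. It follows that $\|E_{\chi,V}\|\le\max_T\tau\omega^m$.

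This is at most $\sigma$ when $m\le d$ and at most $\bar\sigma$ when $m\le d+1$. Since $\bar\sigma<1$, the matrix $L_V$ is invertible. ∎

### 2. The estimator

**Algorithm 1.** The input is a noisy shot $x$ and an observable $f$ on $S=\{\chi_1,\dots,\chi_k\}$. All routines act on a common string $z$ and weight $W$, initially $z=x$ and $W=1$.

**Main routine.**

1. For $j=1,\dots,k$, run Undo$(\chi_j,\ \mathcal V\setminus\{\chi_1,\dots,\chi_{j-1}\},\ \bar\sigma)$.
2. Return $\hat f=w^kWf(z)$.

**Undo$(\chi,V,s)$.**

1. Draw $n\ge0$ with probability $(1-s)s^n$.
2. Run Fault$(\chi,V,s)$ a total of $n$ times, and multiply $W$ by $(-1)^n$.

**Fault$(\chi,V,s)$.**

1. Draw $T\sim\pi_\chi$ and define $m,\xi_l,V_l$ by (B1).
2. For $l=1,\dots,m$, run Undo$(\xi_l,V_l,\sigma)$.
3. Draw $a\sim\kappa_{\chi,T}(\cdot|z)$.
4. For $l=m,\dots,1$, run Fault$(\xi_l,V_l,\sigma)$ with probability $\sigma/(1+\sigma)$.
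5. Set $z_\chi=a$ and multiply $W$ by $\tau\omega^m/s$.

The sets $V$ are represented by marking the removed clusters.

*Unbiasedness.* Say that a routine *implements* $M$ if its output $(z',W')$ on input $(z,W)$ satisfies $\mathbb E\big[W'|z'\rangle\big]=WM|z\rangle$. Running routines in succession multiplies their matrices.

We claim that Fault$(\chi,V,s)$ implements $E_{\chi,V}/s$. By Lemma 2 and the Neumann series, Undo$(\chi,V,s)$ then implements $(1-s)(I+E_{\chi,V})^{-1}$.

The claim follows by induction on $|V|$. Step 2 implements $(1-\sigma)^mR_T^{-1}$. Drawing $a$ in step 3 contributes $D_{T,a}$. Step 4 implements $(1+\sigma)^{-m}R_T$, and step 5 contributes $\tau\omega^mO_a/s$. Summing over $a$ and averaging over $T$ gives (B2) divided by $s$.

The main loop thus implements $(1-\bar\sigma)^kL_{\mathcal V\setminus S}L_{\mathcal V}^{-1}$. By (8), $\mathbb E[\hat f|x]=g(x)$, so $\hat f$ is unbiased.

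*Range.* Calls with $s=\sigma$ have $m\le d$, and calls with $s=\bar\sigma$ have $m\le d+1$. Every factor $\tau\omega^m/s$ is therefore at most one, and $|\hat f|\le w^k$.

*Running time.* The main loop makes on average $k\bar\sigma/(1-\bar\sigma)$ top-level calls to Fault. A call with parameter $m$ has on average

$$
m\left(\frac\sigma{1-\sigma}+\frac\sigma{1+\sigma}\right)=\frac{m\mu}{d}
$$

children in the tree of Fault calls. This is at most $2\mu$ at the top level and at most $\mu$ below it. The expected total is at most

$$
\frac{k\bar\sigma}{1-\bar\sigma}\left(1+\frac{2\mu}{1-\mu}\right)=kb .
$$

This proves Theorem 2(a) and Corollary 1. ∎

### 3. Calibration errors

We now prove Corollary 2. The fault kernels of the two models differ by at most $\Delta/\epsilon$ in total variation.

Run the algorithm with both models on the same shot. The tree of calls and the weight $W$ depend neither on $z$ nor on the kernels, so we may take them equal in the two runs. Couple the draws in step 3 optimally for as long as the runs agree. By the union bound, they ever differ with probability at most $kb\Delta/\epsilon$. Both outputs are bounded by $w^k$, and the run with the true model is unbiased. This gives the stated bias.

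Suppose that each cluster and its neighbours contain at most $\ell$ qubits in total. DDOT prepares uniformly random basis states, so each local input occurs with probability at least $2^{-\ell}$. Conditional on it, the outcome on $\chi$ has distribution $\lambda_\chi(\cdot|y)$.

There are at most $N2^\ell$ such distributions, each with at most $2^\ell$ outcomes. For fixed $\ell$, the Chernoff and Hoeffding inequalities and a union bound show that $O(\Delta^{-2}\log(N/\delta))$ circuits estimate all of them within $\Delta/2$, with probability $1-\delta/2$. Replace each estimate by a nearest distribution with error probability at most $\epsilon$. This at most doubles its distance from the truth.

Choose $\Delta=\alpha\epsilon/(4kbw^k)$, so that the bias is at most $\alpha/2$. Hoeffding's inequality for $\hat f$, with a union bound over at most $(N+1)^k$ strings, completes the proof. ∎

## Appendix C: Sharpness of the threshold

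**Lemma 3.** *If all $\tau_\chi$ equal $t>\tau_K^*$, then $P_{\mathcal V}\le0$ for some finite tree of maximum degree at most $K$.*

*Proof.* On a tree, $P_{\mathcal V}=\sum_A(-t)^{|A|}(-1)^{\beta(A)}$. For the complete $d$-ary tree of depth $h$, split this sum into $P_h^{\rm in}+P_h^{\rm out}$ according to whether $A$ contains the root. Then $P_0^{\rm out}=1$, $P_0^{\rm in}=-t$, and

$$
P_{h+1}^{\rm out}=(P_h^{\rm out}+P_h^{\rm in})^d,\qquad P_{h+1}^{\rm in}=-t\,(P_h^{\rm out}-P_h^{\rm in})^d .
$$

Suppose that $P_h^{\rm in}+P_h^{\rm out}>0$ for all $h$. Then $P_h^{\rm out}>0$, and the ratios $s_h=-P_h^{\rm in}/P_h^{\rm out}$ satisfy

$$
s_h<1,\qquad s_0=t,\qquad s_{h+1}=t\left(\frac{1+s_h}{1-s_h}\right)^d .
$$

The sequence increases. Its limit $s$ is below one, since otherwise the right-hand side would diverge. Hence $t=s\big(\frac{1-s}{1+s}\big)^d\le\tau_K^*$, a contradiction. ∎

A singular matrix might hide only observables of high weight. The next lemma moves the ambiguity to a single qubit.

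**Lemma 4.** *Let $\Lambda$ be a singular model on a tree, and let $0<\theta<1/2$. Adding one qubit to each cluster and raising each error rate by at most $\theta$ gives a model in which a single-qubit $Z$ is not identifiable.*

*Proof.* Let $\mathcal R$ be the range of $\Lambda^T$, and write $Z_J(y)=\prod_{j\in J}(-1)^{y_j}$. These functions form a basis, so $Z_J\notin\mathcal R$ for some $J$.

Suppose $J=J_0\sqcup J_1$, where $J_1$ lies in $\chi$ and its adjacent clusters. Add to $\chi$ a qubit $j$ that influences no other qubit. Let it flip independently with probability $\theta$ when $Z_{J_1}(y)=-1$, and never otherwise. The new range is

$$
\mathcal R'=\mathcal R+Z_j\,(1-\theta+\theta Z_{J_1})\,\mathcal R .
$$

If both $Z_{J_0}$ and $Z_jZ_{J_0}$ belonged to $\mathcal R'$, then separating even and odd parts in $Z_j$ would show that $\mathcal R$ contains

$$
Z_{J_0}\qquad\text{and}\qquad\frac{Z_{J_0}}{1-\theta+\theta Z_{J_1}}=\frac{(1-\theta)Z_{J_0}-\theta Z_J}{1-2\theta}.
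$$

This would imply $Z_J\in\mathcal R$. We may therefore replace $J$ by either $J_0$ or $J_0\cup\{j\}$ and keep a non-identifiable string.

Root the tree and apply this step once at each cluster, treating children before parents. Take $J_1$ to be the part of the current string in that cluster and its children. After $\chi$ is treated, the string contains no qubit of its subtree except possibly the new qubit of $\chi$. At the end the string has weight at most one. It is not empty, because constants are identifiable. ∎

*Proof of Theorem 2(b).* Choose $\epsilon'\in(\epsilon_K^*,\epsilon)$. Lemma 3 and the forest case of Theorem 1 give a singular model with rate $\epsilon'$ and two-qubit clusters. Apply Lemma 4 with $\theta=\min\{\epsilon-\epsilon',1/4\}$. ∎

## Appendix D: Single-qubit clusters

We prove Theorem 3. The map $t\mapsto2t/(1+t)^2$ is increasing on $(0,1)$ and sends $\tau_K^*$ to $2\epsilon_K^*(1-\epsilon_K^*)$.

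Let qubit $i$ flip with probability $\eta_i(y)\in[0,2t/(1+t)^2]$, and let $X$ be the bit flip. We have

$$
(I-tX)\big((1-\eta)I+\eta X\big)=\big(1-(1+t)\eta\big)(I+rX),\qquad r=\frac{(1+t)\eta-t}{1-(1+t)\eta}.
$$

The prefactor is positive, and $r$ increases from $-t$ to $t$ over the allowed range of $\eta$. Hence

$$
(I-tX)^{\otimes N}\Lambda=LD,\qquad L|y\rangle=\bigotimes_i\big(I+r_i(y)X\big)|y_i\rangle ,
$$

where $D$ is diagonal and positive. Thus $\Lambda$ is invertible exactly when $L$ is.

The matrix $L$ equals $L_{\mathcal V}$ from (7), with $\tau=t$ and the signed kernels $\kappa_i(a|y)=\mathbb 1[a\ne y_i]\,r_i(y)/t$. By Lemma 2 it is invertible for $t<\tau_K^*$. This proves the first claim.

For the second, choose $t\in(\tau_K^*,1)$ with $2t/(1+t)^2\le\epsilon$, and take the tree from Lemma 3. Decrease $t$, if necessary, until $P_{\mathcal V}=0$.

Let qubit $i$ flip with probability $2t/(1+t)^2$ when the parity of its neighbours is odd, and never when it is even. Then $r_i(y)=-t\prod_{j\sim i}(-1)^{y_j}$. By (A3), for every $y$,

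$$
\sum_x(-1)^{\beta(x)}L_{x|y}=(-1)^{\beta(y)}\sum_A(-t)^{|A|}(-1)^{\beta(A)}=(-1)^{\beta(y)}P_{\mathcal V}=0 .
$$

Thus $L$, and with it $\Lambda$, is singular. ∎
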